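# The Price of Convergent Iterates in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of making the whole sequence of iterates converge is determined for nonlinear programmes which need not be convex or analytic, or have isolated solutions. The problems have $n\ge2$ variables and functions of Hölder smoothness $s>1$. They are treated through a two parameter $\ell_\infty$ exact penalty function with fixed parameters and a known bound on its initial level set. An algorithm is given whose iterates always converge to a critical point of the penalty function, with first order error $O(k^{-s/(n-1)})$ after $k$ evaluations. No deterministic or randomised algorithm can guarantee both convergence and a better rate, even without constraints. In particular, for Lipschitz gradients, the usual $O(\epsilon^{-2})$ evaluation bound can be combined with convergence if and only if $n\le5$. Convergence along a path of finite length can be guaranteed almost surely by a randomised algorithm for every $n$, but by a deterministic algorithm only when $n=2$.

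## 1 Introduction

The question considered here is what it costs to force a single limit point on an algorithm for the Non-Linear Programme (NLP)

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,m.\tag{1}$$

The starting point is the report [1], in which Sequential Quadratic Programming (SQP) is applied to the exact penalty function

$$\Phi=f+\mu\theta+\tfrac12\nu\theta^2,\qquad \theta(x)=\max\{0,c_1(x),\dots,c_m(x)\}.\tag{2}$$

Theorem 3.1 of [1] shows that every cluster point of the iterates is critical for $\Phi$, provided the iterates and matrices are bounded and the penalty parameters settle. When the rate is studied, convergence of the sequence is taken as a further hypothesis.

This gap is common to most of the subject. On nonconvex problems with non-isolated solutions, the standard way to close it is to assume a Kurdyka–Łojasiewicz inequality. This holds for analytic and semi-algebraic data, and gives convergence along a path of finite length [3, 4]. Bolte and Pauwels [5] carried this theory over to SQP. Without such structure, particular methods are known to oscillate for ever [2, 3, 6]. Those examples leave open whether a better designed method could be both efficient and convergent.

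The following class of problems is used. Norms of vectors are Euclidean, and $m=0$ is allowed.

**Assumption 1.1** *The numbers $n\ge2$, $s>1$, $L>0$, $\mu>0$ and $\nu\ge0$ are fixed and known. Let $q=\lceil s\rceil-1$ and $X=[-3,3]^n$.*

*(a) The functions $f,c_1,\dots,c_m$ are $q$ times continuously differentiable. On $X$ their partial derivatives of orders $0,\dots,q$ are bounded by $L$, and those of order $q$ are Hölder continuous with exponent $s-q$ and constant $L$.*

*(b) $\Phi>\Phi(0)$ on the boundary of $X$.*

Thus $s=2$ means Lipschitz gradients, and $s=3$ means Lipschitz Hessians. Part (b) holds after a shift and a scaling whenever the initial level set is bounded. The least $L$ for which a function $g$ satisfies (a) is written $\|g\|_s$.

An *algorithm* is any rule which chooses evaluation points in turn, using the values and derivatives of the problem functions at the earlier points. After $k$ evaluations it names one of the evaluated points as its iterate $x^{(k)}$. Descent is not required, and arithmetic is not counted. Only the iterates are asked to converge, and the other evaluation points may lie anywhere. A *randomised* algorithm also depends on a random seed, in such a way that on each problem its evaluation points and iterates are random variables.

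If convergence is not required, then $O(\epsilon^{-2})$ evaluations give a first order error of $\epsilon$ when $s=2$ [7]. For unconstrained problems with $s=3$ the bound is $O(\epsilon^{-3/2})$ [8]. These exponents do not depend on $n$, and are optimal when $n$ is large [9]. Smaller exponents in fixed dimension are studied in [10, 11, 12].

It is shown in Section 3 that, if convergence is required, the best possible bound under Assumption 1.1 is exactly of order

$$\epsilon^{-(n-1)/s}.$$

Hence every method whose exponent is independent of $n$ has non-convergent iterates on some problem, and no rule for selecting a subsequence can repair this while keeping the exponent. Section 4 determines when finite length can be guaranteed. I know of no earlier result relating the evaluation complexity of arbitrary algorithms to the convergence of their iterates.

Several tools are borrowed. Lemma 2.4 adapts the gradient flow trapping of Bubeck and Mikulincer [11], in the two-wall form of Hollender and Zampetakis [12], to the function (2). Following the first surviving branch of a tree is a classical device in computability theory (see [13]). The lower bounds use the resisting oracle idea of [16], and the harmonic sum in Section 4 is familiar from on-line algorithms [14].

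## 2 The Penalty Function Problem

Dropping the second order term from the local model of [1] gives

$$\Psi(x;p)=f(x)+p^T\nabla f(x)+\mu\zeta+\tfrac12\nu\zeta^2,\qquad \zeta=\max_i\,[c_i(x)+p^T\nabla c_i(x)]_+ .$$

This is convex in $p$, and $\Phi(x+p)=\Psi(x;p)+o(\|p\|)$. Accuracy is measured as in [7].

**Definition 2.1** *The first order error at $x$ is $\chi(x)=\Phi(x)-\min_{\|p\|\le1}\Psi(x;p)$.*

The function $\chi$ is continuous, and equals $\|\nabla f\|$ when $m=0$. Convexity gives $\Psi(x;p)\ge\Phi(x)+D_p\Phi(x)$, where $D_p$ denotes the directional derivative. So for $\kappa\ge0$,

$$D_p\Phi(x)\ge-\kappa\|p\|\ \ \forall p\quad\Longrightarrow\quad\chi(x)\le\kappa.\tag{3}$$

The zeros of $\chi$ are exactly the *critical points*, at which $D_p\Phi\ge0$ for all $p$. Feasible critical points are Karush-Kuhn-Tucker (KKT) points of (1) [1, Theorem 2.2].

Let $d=(n-1)/s$. In this section and in Theorem 3.1, $C$ denotes constants depending only on $n,s,L,\mu$ and $\nu$.

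One evaluation at $z\in X$ supplies the Taylor polynomials of degree $q$ of all the problem functions. Substituting these into the definitions of $\Phi$ and $\chi$ gives known Lipschitz functions $\hat\Phi$ and $\hat\chi$ with

$$|\hat\Phi(x)-\Phi(x)|\le C\|x-z\|^s,\qquad|\hat\chi(x)-\chi(x)|\le C\|x-z\|^{s-1},\qquad x\in X.\tag{4}$$

This follows from Taylor's theorem, because $\Phi$ is a locally Lipschitz function of the values of the problem functions, and $\chi$ of their values and gradients. The constraints enter through a maximum, so $C$ does not depend on $m$.

A *box* is a product of $n$ closed intervals. A *wall* is such a product in which exactly one interval is a point.

**Lemma 2.2** *Let $F\subset X$ be a wall with sides at most $w$, and let $y\in X$, $\kappa\ge0$ and $\eta>0$. A point which minimises $\Phi(x)+\kappa\|x-y\|$ over $F$ to within $\eta$ can be found and evaluated with at most $C(1+(w^s/\eta)^d)$ evaluations.*

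**Proof.** Divide $F$ into pieces whose diameters are at most a small multiple of $\eta^{1/s}$, and evaluate at one point of each. By (4) this gives $\Phi$ to within $\eta/3$ on all of $F$. The resulting approximate objective can be minimised to within $\eta/3$ on a finite grid, without further evaluations. ∎

**Definition 2.3** *A trap is a triple $(Q,y,\kappa)$, where $Q\subset X$ is a box, $y\in Q$ is an evaluated point, $\kappa\ge0$, and*

$$\Phi(x)+\kappa\|x-y\|>\Phi(y)\qquad\forall x\in\partial Q.$$

The function $\Phi(x)+\kappa\|x-y\|$ then attains its minimum over $Q$ in the interior. By (3), a trap contains a point at which $\chi\le\kappa$.

**Lemma 2.4** *Let $(Q,y,\kappa)$ be a trap with sides at most $w_0$, and let $0<\epsilon\le1$. A point $x\in Q$ with $\chi(x)\le\kappa+C\epsilon$ can be found and evaluated with at most $C(1+(w_0^{s-1}/\epsilon)^d)$ evaluations.*

**Proof.** The trap is shrunk repeatedly. Let $w$ be the longest side of the current box. Put $\sigma=(s-1)/2$, $\eta=\epsilon w(w/w_0)^\sigma$ and $G(x)=\Phi(x)+\kappa\|x-y\|$.

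Take the two walls which cut a longest side into thirds, and minimise $G$ to within $\eta$ on each. Of the two points found and $y$, let $y'$ have the least value of $G$. The triangle inequality gives

$$\Phi(x)+\kappa\|x-y'\|-\Phi(y')\ge G(x)-G(y').$$

The right hand side is positive on $\partial Q$, and at least $-\eta$ on both walls. Remove the outer third which is farther from $y'$, leaving a box $Q'$. The new face is at least $w/6$ from $y'$, and so $(Q',y',\kappa+7\eta/w)$ is a trap.

Continue until $w^{s-1}\le\epsilon$. Every $n$ steps multiply $w$ by at most $2/3$, so the increments $7\epsilon(w/w_0)^\sigma$ of $\kappa$ sum to at most $C\epsilon$. With $R=w_0^{s-1}/\epsilon$, there are at most $C(1+\log_+R)$ steps. A step costs at most $C(1+R^d(w/w_0)^{\sigma d})$ evaluations, and so the total is at most $C(1+R^d)$.

By (4), one more evaluation gives $\chi$ to within $C\epsilon$ throughout the final box. Minimising $\hat\chi$ there to within $\epsilon$ yields the required point. ∎

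Applying Lemma 2.4 with $\epsilon\to0$ need not give a convergent sequence, because the choice of thirds depends on $\epsilon$. The algorithm below confines its iterates by means of decisions which never have to be reversed.

It keeps a box $D$ and a point $y\in D$. The *middle wall* $W$ of $D$ bisects a longest side. The *cells* of level $j$ are the $2^{j(n-1)}$ closed dyadic pieces of $W$, and their sides are at most $w_j=6\cdot2^{-j}$. The children of each cell are put in a fixed order. All cells of a new wall are *live*. A cell becomes *dead* when it is rejected in step 3(c), or when all its children are dead.

**Algorithm B.**

1. INITIALIZATION. Evaluate at the origin, which is the first iterate. Set $D=X$, $y=0$ and $t=1$.

2. FIND A PROVISIONAL POINT. Set $\epsilon=2^{-t}$. Obtain $\hat x$ by applying Lemma 2.4 to $(D,y,0)$.

3. EXAMINE THE WALL. Let $F_0=W$, and let $F_{j+1}$ be the first live child of $F_j$. Let $Q_j$ be the box of points within $\ell_\infty$ distance $w_j$ of $F_j$. For $j=0,\dots,t$ do the following, with $\eta=\epsilon w_j$.

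   (a) Find $z\in F_j$ minimising $\Phi$ over $F_j$ to within $\eta$.

   (b) If $Q_j\subset D$, find $z'\in\partial Q_j$ minimising $\Phi$ over $\partial Q_j$ to within $\eta$, and set $y=z'$ if $\Phi(z')<\Phi(y)$.

   (c) If $\Phi(z)>\Phi(y)+\eta$, reject $F_j$ and go to step 4.

   (d) If $Q_j\subset D$, replace $\hat x$ by the result of applying Lemma 2.4 to $(Q_j,z,3\epsilon)$.

4. UPDATE. Take $\hat x$ as the iterate until this step is next reached. If $W$ is dead, replace $D$ by the half containing $y$, and replace $W$ by the new middle wall. Increase $t$ by one and return to step 2.

One pass through steps 2 to 4 is called a *round*.

## 3 Convergence

The behaviour of Algorithm B is established first. It is then shown that its rate cannot be improved.

**Theorem 3.1** *Given Assumption 1.1, the iterates of Algorithm B converge to a critical point $x^*$ of $\Phi$, and*

$$\chi(x^{(k)})\le Ck^{-s/(n-1)}\qquad\forall k\ge1,$$

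*where $C$ depends only on $n,s,L,\mu$ and $\nu$.*

**Proof.** First it is checked that

$$\Phi>\Phi(y)\quad\text{on }\partial D\text{ and on every dead cell.}\tag{5}$$

This holds initially, and $\Phi(y)$ never increases. On a rejected cell, $\Phi\ge\Phi(z)-\eta>\Phi(y)$. Each cell is the union of its children, and $D$ is only cut along a dead wall. Hence (5) persists, and $(D,y,0)$ is always a trap.

In step 3(d), each $x\in\partial Q_j$ satisfies $\|x-z\|\ge w_j$ and

$$\Phi(x)\ge\Phi(z')-\eta\ge\Phi(y)-\eta\ge\Phi(z)-2\epsilon w_j.$$

So $(Q_j,z,3\epsilon)$ is also a trap. Round $t$ therefore produces an iterate in $D$ with $\chi\le C2^{-t}$.

By Lemmas 2.2 and 2.4, and because $s>1$, round $t$ uses at most

$$C\sum_{j=0}^t\Big(1+(2^tw_j^{s-1})^d\Big)\le C2^{td}$$

evaluations. Summing over the rounds gives the stated rate. As $\chi$ is continuous, it remains only to prove that the iterates converge.

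If $D$ is halved infinitely often, then the boxes $D$ are nested and shrink to a point. The iterates converge to that point.

Otherwise $D$ and $W$ are eventually fixed. For each $j$ there are finitely many cells of level at most $j$, so after some round none of them dies. From then on $F_0,\dots,F_j$ are fixed, and every round with $t\ge j$ passes the test 3(c) at level $j$. These final cells shrink to a point $x^*$.

Passing the test supplies a point of $F_j$ at which $\Phi\le\Phi(y)+\epsilon w_j$. Letting $j\to\infty$ and using (5),

$$\Phi(x^*)\le\lim\Phi(y)<\min_{\partial D}\Phi.$$

Thus $x^*$ is interior to $D$, and the final boxes $Q_j$ lie in $D$ for all large $j$.

Fix such a $j$. Every sufficiently late round performs step 3(d) at level $j$. Any further replacement of $\hat x$ in that round comes from a smaller box inside $Q_j$. So all sufficiently late iterates lie in $Q_j$, and these boxes shrink to $x^*$. ∎

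Theorem 3.1 bounds the error at the current iterate, uniformly over the class. The converse applies even to the best iterate so far, with a constant which may depend on the problem. Write $\chi_k=\min_{i\le k}\chi(x^{(i)})$.

**Theorem 3.2** *Given:*

1. *Any deterministic or randomised algorithm.*
2. *Positive numbers $r_k$ with $\liminf_{k\to\infty}r_kk^{s/(n-1)}=0$.*

*Then there is an unconstrained problem satisfying Assumption 1.1, all of whose critical points are global minimisers, with the following property. Almost surely, either $\sup_k\chi_k/r_k=\infty$, or the iterates have two cluster points at least $1/10$ apart. If $\mathbb E\chi_k=O(r_k)$ on this problem, then the second alternative holds almost surely.*

In outline, the objective slopes very gently from one region to another. An algorithm which keeps to the rate $r_k$ must move its iterate to the lower region before it has sampled densely. A thin channel leading back is then dug between its evaluation points, with a still gentler slope in the opposite direction. This is repeated for ever. The main difficulty is to leave behind no critical point at which the algorithm could stay.

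Some notation is needed. Let $B$ be the closed unit ball, and let $N\ge q+1$ be an even integer. Let $\omega$ be a non-decreasing $C^\infty$ function which vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put

$$U_j=\{x:x_1<\tfrac1{10}\}\ \text{ for odd }j,\qquad U_j=\{x:x_1>\tfrac15\}\ \text{ for even }j.$$

The disc theorem [15, Chapter 8] is used in the following form. If $O\subset\mathbb R^n$ is open and connected, with $n\ge2$, then diffeomorphisms with compact support in $O$ carry any point of $O$ to any other. They also carry any smoothly embedded compact arc in $O$ onto any other. Removing a point does not disconnect $O$, so the same is true of ordered pairs of distinct points.

**Definition 3.3** *A well of index $j$ is a triple $(g,\beta,\psi)$. Here $g$ is a coercive $C^\infty$ function, $\beta$ is a compactly supported $C^\infty$ function, and $\psi$ is a diffeomorphism of $\mathbb R^n$, such that:*

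*(W1) $g$ attains its global minimum at every point of $\psi(B)$, and $\beta(\psi(y))-\|y\|^N$ is constant on $B$.*

*(W2) For each neighbourhood $V$ of $\psi(0)$ there is a $\kappa>0$ such that $\|\nabla(g+\tau\beta)\|\ge\kappa\tau$ outside $V$, for all $\tau\in(0,1]$.*

*(W3) $\psi(0)\in U_j$, and $\psi(y^\circ)\in U_{j+1}$ for some $y^\circ$ with $\|y^\circ\|<1/3$.*

**Lemma 3.4** *Let the algorithm and $\{r_k\}$ be as in Theorem 3.2. Let $(g,\beta,\psi)$ be a well of index $j$, and let $\delta>0$. Then there are an integer $k\ge j$ with $2^jr_k\le1/j$, a compact set $E\subset\psi(B)$, and a well $(g',\beta',\psi')$ of index $j+1$, such that:*

*(i) $\|g'-g\|_s\le2^{-j}\delta$, and $g'=g$ outside $\operatorname{supp}\beta\cup\psi(B)$. Also $\operatorname{supp}\beta'\cup\psi'(B)\subset E$.*

*(ii) $\nabla g'\ne0$ outside $E$, and $\|\nabla g'\|>2^jr_k$ outside $E\cup U_j$.*

*(iii) On any objective which equals $g'$ outside $E$, the first $k$ evaluation points all miss $E$ with probability at least $1-3\cdot2^{-j}$.*

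**Proof.** The integer $k$ is fixed at the end. In this proof constants $C$ may depend on the given well and on $j$, but not on $k$.

Take $\kappa$ from (W2) with $V=U_j$, and put

$$\tau=2^{j+1}r_k/\kappa,\qquad f_0=g+\tau\beta.$$

Only values of $k$ with $\tau\le1$ are considered. Then $\psi(0)$ is the only critical point of $f_0$, and so is its global minimiser. Outside $U_j$ one has $\|\nabla f_0\|>2^jr_k$.

*Hiding the minimiser.* Call a diffeomorphism $S$ *admissible* if it has compact support in $U_j\cap\operatorname{int}\psi(B)$, and its derivatives up to order $N$ differ from those of the identity by less than $1$. It is claimed that for each $i\le k$ there is an admissible $S_i$ with the following property. When the algorithm is run on $f_0\circ S_i$, its first $i$ evaluation points include the minimiser with probability at most $2^{-j}i/k$.

For $i=0$ take the identity. Given $S_i$, let $z$ be the minimiser of $f_0\circ S_i$. Choose a closed ball $V\subset U_j\cap\operatorname{int}\psi(B)$ about $z$, so small that the first $i$ points meet it with probability at most $2^{-j}(i+1)/k$. The distribution of the $(i+1)$th point has countably many atoms, so there are points $z'$ arbitrarily near $z$ which are not atoms.

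Let $S_{i+1}=S_i\circ R$, where $R$ is a diffeomorphism supported in $V$ which takes $z'$ to $z$. If $z'$ is close enough to $z$, then $R$ can be taken so near the identity that $S_{i+1}$ is admissible. When the first $i$ points miss $V$, the runs on the two objectives have the same first $i+1$ points. Almost surely none of these is the new minimiser $z'$. This proves the claim.

Put $\tilde f=f_0\circ S_k$ and $\tilde\psi=S_k^{-1}\circ\psi$, so that $\tilde\psi(B)=\psi(B)$. From now on the coordinate $y=\tilde\psi^{-1}(x)$ is used. Its derivatives up to order $N$ are bounded by $C$ on $\psi(B)$. With $\alpha=\min\tilde f$,

$$\tilde f=\alpha+\tau\|y\|^N\qquad\text{for }y\in B.$$

Choose $\rho<1/6$ so small that, in the run on $\tilde f$, the first $k$ points meet $\{\|y\|\le2\rho\}$ with probability at most $2\cdot2^{-j}$.

*Choosing the channel.* Let $\Omega$ be the set of unit vectors $u$ with $\psi(\|y^\circ\|u)\in U_{j+1}$. It is non-empty, open in the sphere, and independent of $k$. The maps $\psi$ and $\tilde\psi$ agree at these points.

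Write $\hat y=y/\|y\|$. Any fixed $y\ne0$ lies in the cone $\{\|\hat y-u\|\le2h\}$ for a fraction at most $Ch^{n-1}$ of the vectors $u\in\Omega$. Take $h=h_0k^{-1/(n-1)}$, where $h_0\le1$ is a small constant independent of $k$. By averaging, there is a $u\in\Omega$ whose cone contains one of the first $k$ points with probability at most $Ckh^{n-1}\le2^{-j}$.

Define the $C^\infty$ function

$$P(y)=\omega\Big(\frac{\|y\|}\rho\Big)\left[1-\Big(1-\omega\Big(\frac{\|\hat y-u\|}h\Big)\Big)\big(1-\omega(3\|y\|)\big)\right].$$

It takes values in $[0,1]$, and is non-decreasing along rays from the origin. Its zero set is

$$Z=\{\|y\|\le\rho\}\cup\{0<\|y\|\le\tfrac13,\ \|\hat y-u\|\le h\}.$$

The support of $1-P$ lies in $\frac23B$, and also in the union of the ball $\{\|y\|\le2\rho\}$ and the chosen cone. Let $E$ be the image of this support under $\tilde\psi$.

*Digging the channel.* The interior of $Z$ is connected, and contains both $0$ and $\|y^\circ\|u$. Choose a diffeomorphism $T$, with compact support in this interior, such that $T(\|y^\circ\|u)=0$ and $\|T(0)\|<\rho/3$. Define

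$$g'=\tilde f-\tau\|y\|^N(1-P(y)),\qquad \beta'=\rho^{-N}\big(\|T(y)\|^N-1\big)(1-P(y)),$$

$$\psi'(v)=\tilde\psi\big(T^{-1}(\rho v)\big).$$

Outside $E$ one has $g'=\tilde f$, which gives (ii). On any objective equal to $\tilde f$ outside $E$, the run agrees with that on $\tilde f$ until $E$ is met. This gives (iii). The statements about supports in (i) follow from the definitions, as $\psi'(B)\subset\tilde\psi(Z)\subset E$.

*The new triple is a well.* For $y\in B$ one has $g'=\alpha+\tau\|y\|^NP(y)$. So $g'$ attains its global minimum throughout $\tilde\psi(Z)$. Also $\beta'(\psi'(v))=\|v\|^N-\rho^{-N}$ on $B$, which proves (W1).

For (W3), note that $\psi'(0)=\tilde\psi(\|y^\circ\|u)\in U_{j+1}$, and that $\psi'(T(0)/\rho)=\tilde\psi(0)\in U_j=U_{j+2}$.

For (W2), let $\tau'\in(0,1]$ and consider three regions.

- Outside $\psi(B)$, the function $g'+\tau'\beta'$ equals $f_0$, whose gradient there is bounded away from zero.
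- For $y\in B\setminus Z$, the map $T$ is the identity and $\|y\|>\rho$. As $P$ is non-decreasing along rays, the radial derivative of $g'+\tau'\beta'$ is at least
$$N\|y\|^{N-1}\big(\tau P+\tau'\rho^{-N}(1-P)\big)\ge N\rho^{N-1}\tau\tau'.$$
- On $Z$, both $P$ and $\nabla P$ vanish. The gradient with respect to $y$ is therefore $\tau'\rho^{-N}\nabla\|T(y)\|^N$. This is zero only at the point corresponding to $\psi'(0)$, and $Z$ is compact.

Together these give (W2).

*Size of the change.* The derivatives of $\tilde f-g$ up to order $N$ are at most $C\tau$. The derivatives of $P$ of order $i\le N$ are at most $C(h\|y\|)^{-i}$. This bound does not depend on $\rho$, since the first factor of $P$ varies only where $\rho\le\|y\|\le2\rho$. Hence the derivatives of $\|y\|^N(1-P)$ of order $i\le N$ are at most $Ch^{-i}$.

It follows that a derivative of $g'-g$ of order $q$ changes, over a distance $\ell$, by at most

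$$C\tau\min\{h^{-q},h^{-q-1}\ell\}\le C\tau h^{-s}\ell^{s-q}.$$

Therefore

$$\|g'-g\|_s\le C\tau h^{-s}\le Cr_kk^{s/(n-1)}.\tag{6}$$

By item 2 of Theorem 3.2 there is a $k\ge j$ for which the right hand side is at most $2^{-j}\delta$, and for which $\tau\le1$ and $2^jr_k\le1/j$. ∎

**Proof of Theorem 3.2.** Let $\psi_1$ be the identity, and put

$$g_1=\delta\|x\|^2\omega(\|x\|),\qquad\beta_1=(\|x\|^N-2^N)(1-\omega(\|x\|)).$$

The radial derivative of $g_1+\tau\beta_1$ is at least $2\delta\|x\|\omega+\tau N\|x\|^{N-1}(1-\omega)$. So this triple is a well of index $1$. Repeated use of Lemma 3.4 gives wells $(g_j,\beta_j,\psi_j)$, integers $k_j$, and nested compact sets $E_j$.

By (i), the functions $g_j$ converge to a function $f$ with $\|f-g_1\|_s\le\delta$, and $f=\delta\|x\|^2$ for $\|x\|\ge2$. Thus $f(0)\le\delta$, whereas $f\ge9\delta$ on $\partial X$. Assumption 1.1 therefore holds if $\delta$ is small.

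Also by (i), $f=g_{j+1}$ outside $E_j$. By (ii), a critical point of $f$ lies in every $E_j$, and hence in every $\psi_j(B)$. It minimises every $g_j$, and so minimises $f$.

Now run the algorithm on $f$. By (iii) and the Borel–Cantelli lemma, almost surely the first $k_j$ evaluation points miss $E_j$ for all large $j$. In particular no iterate has zero gradient.

Suppose that

$$\chi_{k_j}\le2^jr_{k_j}\qquad\text{for all large }j.\tag{7}$$

By (ii), for each large $j$ some iterate $x^{(i_j)}$ lies in $U_j$ and has $0<\|\nabla f\|\le1/j$. This forces $i_j\to\infty$, and these iterates are bounded. The odd and even values of $j$ give cluster points with $x_1\le1/10$ and $x_1\ge1/5$ respectively.

Finally, (7) holds whenever $\sup_k\chi_k/r_k<\infty$. If $\mathbb E\chi_k=O(r_k)$, then it holds almost surely by Markov's inequality and the Borel–Cantelli lemma. ∎

The two theorems identify all the attainable rates.

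**Corollary 3.5** *For positive numbers $r_k$, the following are equivalent.*

*(a) $\liminf_{k\to\infty}r_kk^{s/(n-1)}>0$.*

*(b) Some deterministic algorithm has convergent iterates and $\chi(x^{(k)})=O(r_k)$ on every problem satisfying Assumption 1.1.*

*(c) Some randomised algorithm almost surely has convergent iterates and $\chi_k=O(r_k)$ on each unconstrained problem satisfying Assumption 1.1.*

**Proof.** Theorem 3.1 shows that (a) implies (b), which implies (c). Theorem 3.2 shows that (c) implies (a). ∎

Taking $s=2$ and $r_k=k^{-1/2}$, the bound $O(\epsilon^{-2})$ is compatible with convergence exactly when $n\le5$. Taking $s=3$ and $r_k=k^{-2/3}$ gives the same threshold for the bound $O(\epsilon^{-3/2})$.

## 4 Paths of Finite Length

The theory in [3, 4, 5] gives more than convergence: the length $\sum_k\|x^{(k+1)}-x^{(k)}\|$ is finite. This property is now examined under Assumption 1.1 alone, with no requirement on the rate.

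**Theorem 4.1**

*(a) If $n=2$, there is a deterministic algorithm whose iterates have finite length and converge to a critical point, on every problem satisfying Assumption 1.1.*

*(b) For every $n\ge2$, there is a randomised algorithm whose iterates have finite expected length and converge almost surely to a critical point, on each such problem.*

*(c) If $n\ge3$, then for every deterministic algorithm there is such a problem, unconstrained and with $f\in C^\infty$, on which the iterates have either infinite length or no critical cluster point.*

**Proof of (a).** In Algorithm B the wall is now a segment. Order the children from left to right. After each round, evaluate and report the leftmost point of the closure of the part of $W$ not covered by dead cells.

This point moves in one direction along each wall. Its travel along one wall and on to the next is at most $2\operatorname{diam}D$, and these diameters decrease geometrically. The point lies in $D$ and in each of the current cells $F_j$. It therefore converges to the critical point $x^*$ of Theorem 3.1. ∎

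**Proof of (b).** Choose an integer $b$ with $1+n\ln b\le b/2$. Divide $X$ repeatedly, giving each cube $b^n$ equal children. Let $M$ be a Lipschitz constant for $\Phi$ on $X$, computed from $n,L,\mu$ and $\nu$.

Let $\mathcal S_0=\{X\}$. In round $t$, evaluate at the centres of all cubes of level $t$. Put such a cube in $\mathcal S_t$ if its parent is in $\mathcal S_{t-1}$ and its central value exceeds the least central value by at most $M$ times its diameter. The cubes containing a minimiser of $\Phi$ over $X$ always qualify.

Give the children of each cube an independent, uniformly random ranking. Call a cube *eligible* in round $t$ if it contains a member of $\mathcal S_t$. Starting from $X$, pass repeatedly to the highest ranked eligible child. The centre of the cube reached at level $t$ is the iterate.

The eligible children of a given cube form a decreasing sequence of sets which does not depend on the rankings. List these children in decreasing order of the time for which they stay eligible. The $i$th can be chosen only if it outranks the previous $i-1$, which has probability $1/i$. These probabilities sum to at most $1+n\ln b\le b/2$. By independence, the expected number of cubes of level $j$ which are ever used is at most $(b/2)^j$.

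A cube which is abandoned is never used again. Charge each move of the iterate to the largest newly used cube. If that cube has level $j$, the move stays within its parent, and has length at most $6\sqrt n\,b^{1-j}$. The expected total length is thus at most

$$\sum_{j\ge1}(b/2)^j\,6\sqrt n\,b^{1-j}=6b\sqrt n.$$

The limit minimises $\Phi$ over $X$. By Assumption 1.1(b) it is an interior point, and so it is critical. ∎

For part (c) the set of minimisers is kept in the form of an arc. In what follows, arcs are compact and smoothly embedded. Let

$$\gamma(x)=\omega(4|x_1|)x_1^2+x_2^2+\dots+x_n^2.$$

This vanishes on a segment $I$, and has positive radial derivative elsewhere.

Call $f$ an *arc function* if $f=\Lambda\circ\gamma\circ S$, where $S$ is a compactly supported diffeomorphism, and $\Lambda\in C^\infty(\mathbb R)$ is constant on $(-\infty,0]$ with $\Lambda'>0$ on $(0,\infty)$. Its critical set is the arc $S^{-1}(I)$.

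**Lemma 4.2** *Let $f$ be an arc function with critical set $K$. Let $V$ be a neighbourhood of $K$, let $l\ge1$, and let $\delta>0$. There is an open set $O$, with $K\subset O\subset V$, having the following property. Every arc $K'\subset O$ is the critical set of an arc function which equals $f$ outside $V$ and is within $\delta$ of $f$ in $C^l$.*

**Proof.** Put $\Lambda_r(t)=\Lambda(0)+(\Lambda(t)-\Lambda(0))\omega(t/r)$. All derivatives of $\Lambda$ vanish at $0$, so $\Lambda_r-\Lambda\to0$ in $C^l$ as $r\to0$. Fix $r$ such that $\{\gamma\circ S\le2r\}\subset V$, and such that $\Lambda_r\circ\gamma\circ S$ is within $\delta/2$ of $f$. Let $O=\{\gamma\circ S<r\}$, which is connected.

Given $K'$, the disc theorem supplies a diffeomorphism $T$, supported in $O$, with $T(K')=K$. The function $\Lambda_r\circ\gamma\circ S$ is constant on $O$, so composing it with $T$ does not alter it.

Let $\lambda\in C^\infty(\mathbb R)$ be constant on $(-\infty,0]$, have positive derivative on $(0,2r)$, and vanish on $[2r,\infty)$. For small $\tau>0$, the function $(\Lambda_r+\tau\lambda)\circ\gamma\circ S\circ T$ has the required properties. ∎

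**Proof of Theorem 4.1(c).** It is first shown that the critical arc can be moved without the algorithm's knowledge. The arc is then used to drive the iterates along a path of infinite length.

*Moving the arc.* Arc functions $f_k$ are constructed, with critical arcs $K_k$. Each $K_k$ has a compact neighbourhood $V_k$ which misses the first $k$ evaluation points of the run on $f_k$. The sets $V_k$ are nested, and $V_k$ lies within $1/(k+1)$ of $K_k$. To begin, let $f_0$ be a small positive multiple of $e^{-1/\gamma}$.

Given $f_k$, both $x^{(k)}$ (for $k\ge1$) and the next evaluation point are determined. Apply Lemma 4.2 with $V=V_k$, $l=N+k$ and $\delta=2^{-k}\delta_0$, obtaining a set $O_k$. Select any arc in $O_k$. An arbitrarily small translation makes it miss the next evaluation point, and the result is $K_{k+1}$. The lemma supplies $f_{k+1}$, and a suitable $V_{k+1}$ can then be chosen.

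For small $\delta_0$, the limit $f$ is $C^\infty$ and satisfies Assumption 1.1. It equals $f_k$ outside $V_k$. So the run on $f$ is the one just constructed, and the critical points of $f$ lie in every $V_k$.

The arcs are selected in stages. A stage which begins at step $k$ uses an open cube $Q\subset O_k$, a small $\rho>0$, and the integer $J=\lceil1/\rho\rceil$.

*An arc prepared for every reply.* Let $G\subset Q$ be a finite set such that each point of $Q$ is within $\rho$ of $G$. Let $\pi=(z_1,\dots,z_i)$ be a sequence in $G$ with $0\le i\le J$. Remove from $Q$ the closed balls of radius $6\rho$ about its terms.

The segment joining two independent uniform points $p,p'$ of $Q$ meets the ball about $z$ with probability at most

$$C\rho^{n-1}\,\mathbb E\|p-z\|^{1-n}\le C'\rho^{n-1},$$

where the constants depend only on $Q$. Since $n\ge3$, one can choose $\rho$ so that $C'J\rho^{n-1}<1/2$. Then $p$ and $p'$ lie in the same component of the remaining set with probability above $1/2$. Hence exactly one component, $Q_\pi$, has more than half the volume of $Q$. If $\pi z$ denotes $\pi$ followed by $z$, this uniqueness gives $Q_{\pi z}\subset Q_\pi$.

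For sequences of length $J$, let $A_\pi$ be any path in $Q_\pi$. Working backwards, let $A_\pi$ be a path in $Q_\pi$ which contains $A_{\pi z}$ as a subpath for every $z\in G$.

When $n\ge3$, every path can be uniformly approximated by smooth embeddings [15, Chapter 2]. A small perturbation therefore makes $A_\emptyset$ an arc, while preserving the finitely many conditions $A_\pi\subset Q_\pi$.

*Driving the iterates.* Start the stage with $\pi=\emptyset$. At each step select the current translate of $A_\pi$, keeping the sum of the lengths of all translations in the stage below $\rho$. Wait until the iterate $x$ is within $2\rho$ of $A_\pi$.

If $\pi$ has length $J$, the stage then ends and a new one begins. Otherwise choose $z\in G$ within $3\rho$ of $x$, and replace $\pi$ by $\pi z$. This is permitted because $A_{\pi z}$ is a subarc of $A_\pi$. The arc $A_{\pi z}$ is more than $3\rho$ from $x$, so the iterate must travel more than $\rho$ before the next wait ends.

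Each completed stage contributes at least $J\rho\ge1$ to the length. So the length is infinite unless some wait lasts for ever. In that case all later iterates are more than $2\rho$ from $A_\pi$, whereas all critical points of $f$ are within $\rho$ of it. No cluster point is then critical. ∎

## 5 Concluding Remarks

Table 1 lists the exponent of $1/\epsilon$ in the number of evaluations, for problems with Lipschitz gradients.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 21 |
|---|---|---|---|---|---|---|---|
| best exponent with convergent iterates | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 10 |
| standard exponent [7] | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

Table 1: Exponents under Assumption 1.1 with $s=2$.

The exponent $(n-1)/s$ is the cost of learning $\Phi$ to accuracy $\epsilon$ on a wall. Algorithm B pays this cost. Theorem 3.2 shows that a faster algorithm can be drawn back across the wall infinitely often.

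Algorithm B serves to establish the exact rate, and is not proposed for practical use. Only its evaluations have been counted, and $\Phi$ need not decrease monotonically along its iterates. The penalty parameters are held fixed, as they eventually are in Theorem 3.1 of [1], and the limit is a KKT point of (1) whenever it is feasible. It remains open whether one randomised algorithm can have both finite length and the optimal rate.

In conclusion, the restriction to cluster points in theorems such as that of [1] cannot be removed cheaply. In six or more variables, every algorithm with the standard evaluation bound for Lipschitz gradients needs a further hypothesis on the problem before its iterates can be guaranteed to converge.

## References

1. The source report, on a sequential quadratic programming algorithm using a two parameter $\ell_\infty$ exact penalty function.
2. H. B. Curry, The method of steepest descent for non-linear minimization problems, *Quart. Appl. Math.* 2 (1944), 258–261.
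3. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.
4. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.
5. J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016), 442–465.
6. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022), 553–603.
7. C. Cartis, N. I. M. Gould and Ph. L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, *SIAM J. Optim.* 21 (2011), 1721–1739.
8. Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006), 177–205.
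9. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020), 71–120.
10. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993), 60–80.
11. S. Bubeck and D. Mikulincer, How to trap a gradient flow, *Proc. Conference on Learning Theory*, 2020.
12. A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157, 2023.
13. V. Brattka, M. de Brecht and A. Pauly, Closed choice and a uniform low basis theorem, *Ann. Pure Appl. Logic* 163 (2012), 986–1008.
14. A. Borodin, N. Linial and M. E. Saks, An optimal on-line algorithm for metrical task system, *J. ACM* 39 (1992), 745–763.
15. M. W. Hirsch, *Differential Topology*, Springer, 1976.
16. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
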